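\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\NI}{\mathsf{N_I}}
\newcommand{\NE}{\mathsf{N_E}}
\newcommand{\can}{\I^{\K}_{\mathit{can}}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\GEQ}[2]{{\geq_{#1}}#2}
\newcommand{\seed}{\mathsf{seed}}
\newcommand{\dem}{\mathsf{dem}}
\newcommand{\open}{\mathsf{open}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\certAns}{\mathsf{certAns}}
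\newcommand{\cnt}{\mathsf{cnt}}
\newcommand{\mem}{\mathsf{member}}
\newcommand{\aff}{\mathsf{affil}}
\newcommand{\dllite}{\textit{DL-Lite}\xspace}
\newcommand{\dlcore}{\textit{DL-Lite}$_{\mathit{core}}$\xspace}
\newcommand{\dlN}{\textit{DL-Lite}$_{\mathit{core}}^{\mathcal{N}^-}$\xspace}
\newcommand{\FOC}{FO(\textsc{Count})\xspace}
\newcommand{\LOGSPACE}{\textsc{LogSpace}\xspace}

\title{Counting Answers to Rooted Queries over \dlN:\\
A Short Proof of Rewritability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A knowledge base may guarantee more answers to a query than its data records.
Calvanese, Corman, Lanti and Razniewski showed how to count these answers for
connected, rooted conjunctive queries over satisfiable knowledge bases in \dlN,
a logic with number restrictions on the right of axioms and no role inclusions.
Such a query can be rewritten into first-order logic with counting, so the
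problem is in \LOGSPACE in data complexity. We give a short, self-contained
proof of this theorem, with the same target language. We name each anonymous
element by an individual followed by a word of numbered slots. Matches then
factor uniquely, and the rewriting can be written down directly, with no
saturation procedure, negation or multiplicative factors. The proof applies to
all rooted queries, connected or not.
\end{abstract}

\section{Introduction}

When data is incomplete, counting the recorded answers to a query may give far
less than the number of answers known to exist. Consider a knowledge base (KB)
with three facts and two general statements:
\[
\begin{array}{l}
\mathsf{Committee}(\mathsf{c})\\
\mem(\mathsf{c},\mathsf{ann})\\
\aff(\mathsf{ann},\mathsf{u})
\end{array}
\qquad
\begin{array}{l}
\textit{``A committee has at least 3 members''}\\
\textit{``A member has at least 2 affiliations''}
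\end{array}
\]
We ask how many pairs consist of a member of $\mathsf{c}$ and an affiliation of
that member. One pair is recorded, but six are guaranteed. The other five
involve Ann's second affiliation, or the second and third members of
$\mathsf{c}$, none of which has a name.

For \dllite ontologies \citep{CDLLR07,ACKZ09}, such counting is intractable in
general, even with the ontology and the query fixed \citep{KoRe15}. The main
theorem of \citet{CCLR20a} identifies a case that an ordinary database system
can handle. For a \dlN ontology and a connected, rooted conjunctive query, one
can compute a finite set of queries, in a language called \FOC, that returns the
guaranteed counts on any data consistent with the ontology. Membership in
\LOGSPACE follows. Their proof saturates the query under four rewriting rules.
It must then show that the resulting queries find every match, find none twice,
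and carry the right multiplicative factors.

We prove the same theorem without that procedure. Suppose that an element has
$d$ known $R$-successors and must have $n$. We call the missing ones
$(R,d+1),\dots,(R,n)$, as we spoke above of the second and third members. Every
element of the canonical model is then an individual followed by a word of such
\emph{slots}. Two observations finish the proof.
\begin{itemize}
\item The slots of an element can be filled by distinct successors in any model.
  For a rooted query this keeps distinct matches distinct, so the canonical
  model has the fewest matches (Proposition~\ref{prop:universal}).
\item A match factors uniquely into a tuple of individuals and a tuple of words.
  Only finitely many tuples of words can occur, and for each of them an explicit
  formula describes the tuples of individuals. These formulas are the rewriting
  (Propositions~\ref{prop:rewriting} and~\ref{prop:logspace}).
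\end{itemize}
These three propositions imply Propositions~7, 11 and~12 of
\citet{CCLR20a}, the second with our rewriting in place of theirs. The proofs
are given in full and use no outside result.

\section{Preliminaries and Problem Specification}

The setting is that of \citet{CCLR20a}. We use disjoint, countably infinite sets
$\NI$ of individuals (constants) and $\NE$ of anonymous elements.

\paragraph{KBs, Models.}
Roles $R$, basic concepts $B$ and concepts $C$ are formed from concept names $A$
and role names $P$ by
\[
R ::= P \mid P^-,\qquad B ::= A \mid \GEQ{1}{R},\qquad
C ::= A \mid \GEQ{n}{R}\quad(n\ge1).
\]
We read $P^-(s,t)$ as $P(t,s)$, and $(P^-)^-$ as $P$. A \dlN TBox $\T$ is a
finite set of inclusions $B\sqsubseteq C$ and disjointness axioms
$B\sqsubseteq\neg C$. An ABox $\A$ is a finite set of atoms $A(a)$ and $P(a,b)$
over $\NI$, and a KB is a pair $\K=\tup{\T,\A}$.

An interpretation $\I$ has a domain between $\NI$ and $\NI\cup\NE$, and every
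individual denotes itself. We identify $\I$ with its set of true atoms, so that
an ABox is also an interpretation. If $R(e,f)\in\I$, then $f$ is an
\emph{$R$-successor} of $e$. The concept $\GEQ{n}{R}$ holds of the elements with
at least $n$ distinct $R$-successors. A \emph{model} of $\K$ contains $\A$ and
satisfies $\T$. As in the original theorem, \emph{all KBs are assumed to have a
model}. A \emph{homomorphism} is a map that fixes individuals and preserves
atoms.

\paragraph{CQs, Certain Answers.}
A conjunctive query (CQ) $q(\x)$ is a finite set of atoms whose \emph{terms} are
individuals, distinguished variables $\x$, and further variables $\y$. Every
variable occurs in some atom. A \emph{match} of $q$ in $\I$ is a homomorphism
from $q$ to $\I$. For $\omega\colon\x\to\NI$, let $\#(q,\omega,\I)$ be the number
of matches that extend $\omega$, which may be infinite. The set $\certAns(q,\K)$
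of \emph{certain answers} consists of the pairs $\tup{\omega,k}$ with $k\ge1$ and
\[
k=\min\{\#(q,\omega,\I)\mid \I\text{ is a model of }\K\}.
\]
Nothing is lost by requiring $\omega$ to take values in $\NI$, since any given
anonymous element can be renamed out of a model. The problem \textsc{Count} asks
whether $\tup{\omega,k}\in\certAns(q,\K)$, with $k$ in binary. For \emph{data
complexity}, $\T$ and $q$ are fixed.

\paragraph{Query Shape.}
The \emph{roots} of $q$ are its constants and distinguished variables. The query
is \emph{rooted} if a path of role atoms links each variable in $\y$ to a root.
Listing $\y=(y_1,\dots,y_m)$ by distance from the roots, we then have:
\begin{equation}\label{eq:rooted}
\text{for each $j$, $q$ has an atom $R_j(t_j,y_j)$, where $t_j$ is a root or one
of $y_1,\dots,y_{j-1}$.}
\end{equation}

\paragraph{Target Language.}
An \FOC query has the form $\tup{Q(\x,\cnt(\y)\cdot\alpha),\Pi}$, where $\alpha$
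is a positive integer and $\Pi$ is a finite set of rules with head variables
$\x,\y$. The body of a rule is a conjunction of atoms, negated atoms, equalities,
and expressions $\exists^{=j}_z R(v,z)$ with $v\in\x\cup\y$, which say that $v$
has exactly $j$ $R$-successors. Other variables in positive atoms are
existentially quantified. The \emph{value} of the query at $\omega$ is $\alpha$
times the number of assignments to $\x\cup\y$ that extend $\omega$ and satisfy at
least one body. For a finite set $\Q$ of such queries, $\ans(\Q,\A)$ consists of
the pairs $\tup{\omega,k}$ where $k\ge1$ is the sum of their values at $\omega$
over $\A$.

\section{Related Work}

The algorithm of \citet{CCLR20a} extends the classical rewriting procedure for
\dllite by two rules that eliminate counted variables. It keeps track of two
kinds of blocked variables and normalizes its output afterwards. Its correctness
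rests on separate lemmas for soundness, completeness and multiplicities, and on
an argument against double counting. The algorithm multiplies by the number
$n-d$ of missing successors, so it must determine $n$ exactly. It does so by
splitting into cases, with negated atoms, according to which axioms apply.
Counting one slot at a time needs only the test $i\le n$, for which any one
sufficiently strong axiom is a witness. A later algorithm \citep{CCLR20b} targets
relational algebra with aggregation and arithmetic. Its output is linear in the
binary encoding of the numbers in the TBox, a guarantee that is not part of the
theorem considered here.

Several of our ingredients have precedents in logics without number
restrictions. Under bag semantics, \citet{NKKK17} build a canonical model by
adding exactly the missing successors and prove it universal for rooted queries.
They derive a rewriting from the tree-witness technique of \citet{KiKZ12}. Closest
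to our argument is the work of \citet{BMT20} on \dlcore, where all numbers equal
$1$. They show that the canonical model minimizes the number of matches of a
rooted query, and they obtain a $\mathrm{TC}^0$ bound. Their minimality argument
uses the fact that two distinct matches differ on a variable that both send to
individuals. This fails once an element can have two anonymous $R$-successors.
We use local injectivity instead, in the manner of unique path lifting for graph
immersions \citep{Sta83}.

Labelling query variables with words, and translating the atoms accordingly, is a
known method for ordinary query answering; see the ``types'' of
\citet{BKKPRZ17}. What we add is the use of numbered slots and locally injective
homomorphisms to make this method count exactly under number restrictions, within
\FOC.

\section{Rewritability}

Fix a \dlN KB $\K=\tup{\T,\A}$. Let $N\ge1$ bound the numbers in $\T$, and
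consider only concepts with numbers at most $N$. Let $\preceq$ be the least
reflexive and transitive relation on concepts such that $B\preceq C$ for each
inclusion $B\sqsubseteq C$ of $\T$, and $\GEQ{i+1}{R}\preceq\GEQ{i}{R}$ for
$1\le i<N$. If $C\preceq C'$, then $C^\I\subseteq C'^{\,\I}$ in every model $\I$.
For each $C$, the basic concepts $B\preceq C$ are finitely many and are found by
graph reachability.

\subsection{Universal Model}

A \emph{slot} is a pair $(R,i)$ with $R$ a role and $1\le i\le N$. A \emph{path}
is an expression $aw$, where $a\in\NI$ and $w$ is a word of slots. We write
$\varepsilon$ for the empty word and regard the paths with $w\ne\varepsilon$ as
distinct members of $\NE$. The \emph{seed} of a path is what is known about it
when it is introduced:
\[
\seed(a)=\A\quad\text{for }a\in\NI,\qquad
\seed\bigl(e(R,i)\bigr)=\bigl\{R\bigl(e,\,e(R,i)\bigr)\bigr\}.
\]
For a path $e$ and a role $R$, we use the following terms.
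\begin{itemize}
\item The \emph{known} $R$-successors of $e$ are its $R$-successors in
  $\seed(e)$. Their number is $d(e,R)$.
\item A concept $C$ is \emph{demanded} of $e$ if some basic concept $B\preceq C$
  holds of $e$ in $\seed(e)$. Let $n(e,R)$ be the largest $i$ such that
  $\GEQ{i}{R}$ is demanded of $e$, or $0$ if there is none. Thus $\GEQ{i}{R}$ is
  demanded exactly when $i\le n(e,R)$.
\item The slot $(R,i)$ is \emph{open} at $e$ if $d(e,R)<i\le n(e,R)$.
\end{itemize}

\begin{definition}
The \emph{canonical model} $\can$ has as elements the paths in which every slot
is open at the path preceding it. In particular, all individuals are elements.
Its atoms are, for each element $e$, the atoms of $\seed(e)$ and the atoms $A(e)$
with $A$ demanded of $e$.
\end{definition}

The $R$-successors of an element $e$ in $\can$ are its known $R$-successors and
the paths $e(R,i)$ with $d(e,R)<i\le n(e,R)$. Hence
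\begin{equation}\label{eq:degree}
e\text{ has exactly }\max\{d(e,R),\,n(e,R)\}\ R\text{-successors in }\can.
\end{equation}
Call a homomorphism \emph{locally injective} if, for every $e$ and $R$, it is
injective on the set of $R$-successors of $e$.

\begin{lemma}\label{lem:model}
The interpretation $\can$ has a locally injective homomorphism to every model of
$\K$, and is itself a model of $\K$.
\end{lemma}

\begin{proof}
Let $\I$ be a model. We define $h$ by induction on the length of paths, so that
$h$ maps $\seed(e)$ into $\I$ for each element $e$. On individuals, $h$ is the
identity.

Suppose that $h$ maps $\seed(e)$ into $\I$. Since $\I$ satisfies $\T$, every
concept demanded of $e$ holds of $h(e)$. So $h$ preserves the atoms $A(e)$, and
for each role $R$ the element $h(e)$ has at least $n=n(e,R)$ $R$-successors. The
map $h$ is injective on the $d=d(e,R)$ known $R$-successors of $e$, because these
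are all individuals or there is only one. If $n>d$, then at least $n-d$
$R$-successors of $h(e)$ are not images of known ones. Send
$e(R,d+1),\dots,e(R,n)$ to distinct such successors. This maps their seeds into
$\I$ and makes $h$ injective on the $R$-successors of $e$, as required.

We now check that $\can$ is a model. It contains $\A$. Let $B\sqsubseteq C$ be an
inclusion of $\T$, and let $B$ hold of $e$ in $\can$. Then $B$ is demanded of
$e$: by definition if $B$ is a concept name, and by~\eqref{eq:degree} if $B$ is
$\GEQ{1}{R}$. So $C$ is demanded of $e$. It therefore holds of $e$, again by
definition or by~\eqref{eq:degree}. Finally, take any model $\I$ and the map $h$
above. Being locally injective, $h$ preserves membership in every concept. If $e$
violated a disjointness axiom in $\can$, then $h(e)$ would violate it in $\I$.
\end{proof}

\begin{proposition}\label{prop:universal}
Let $\K$ be a satisfiable \dlN KB and $q(\x)$ a rooted CQ. For every
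$\omega\colon\x\to\NI$, the model $\can$ attains the minimum of
$\#(q,\omega,\I)$ over all models $\I$ of $\K$.
\end{proposition}

\begin{proof}
Let $\I$ be a model and $h\colon\can\to\I$ a locally injective homomorphism. If
$\rho$ is a match in $\can$ extending $\omega$, then $h\circ\rho$ is a match in
$\I$ extending $\omega$. It suffices to show that $\rho\mapsto h\circ\rho$ is
injective on these matches.

Suppose that $h\circ\rho=h\circ\rho'$. Both matches agree on the roots. If they
agree on $y_1,\dots,y_{j-1}$, then by~\eqref{eq:rooted} the elements $\rho(y_j)$
and $\rho'(y_j)$ are $R_j$-successors of the same element
$\rho(t_j)=\rho'(t_j)$. They have the same image under $h$, so they are equal.
By induction, $\rho=\rho'$.
\end{proof}

An arbitrary homomorphism, as taken in the proof sketch of
\citet[Proposition~7]{CCLR20a}, would not suffice. For
$\K=\tup{\{A\sqsubseteq\GEQ{2}{P}\},\{A(a)\}}$, the map of $\can$ to itself that
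sends $a(P,2)$ to $a(P,1)$ merges the two matches of $P(a,y)$.

\subsection{Rewriting for \dlN}

It remains to count the matches in $\can$ by querying $\A$. For each word $w$ we
define formulas $\dem^w_C(t)$ and $\open^w_{R,i}(t)$, which depend on $\T$ but
not on $\A$, such that for every individual $a$:
\begin{equation}\label{eq:formulas}
\begin{aligned}
\A\models\dem^w_C(a) &\iff C\text{ is demanded of }aw,\\
\A\models\open^w_{R,i}(a) &\iff (R,i)\text{ is open at }aw.
\end{aligned}
\end{equation}
For $w=\varepsilon$ we transcribe the definitions:
\[
\dem^\varepsilon_C(t)=\bigvee_{\text{basic }B\,\preceq\,C}B(t),\qquad
\open^\varepsilon_{R,i}(t)=\dem^\varepsilon_{\GEQ{i}{R}}(t)\ \wedge
\bigvee_{0\le j<i}\exists^{=j}_z R(t,z).
\]
Here $(\GEQ{1}{S})(t)$ stands for $\exists z\,S(t,z)$, and every $z$ is fresh. If
$w$ ends in a slot $(S,j)$, then the seed of $aw$ gives it one $S^-$-successor
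and nothing else. Both formulas are then truth values: $\dem^w_C$ is true iff
$\GEQ{1}{S^-}\preceq C$, and $\open^w_{R,i}$ is true iff
$\GEQ{1}{S^-}\preceq\GEQ{i}{R}$ and $(R,i)\ne(S^-,1)$.

\begin{definition}
Let $q$ be a rooted CQ. A \emph{pattern} is a map $\lambda$ from the terms of $q$
to words of slots that sends roots to $\varepsilon$ and satisfies, for each role
atom $P(s,t)$ of $q$, one of
\begin{equation}\label{eq:pattern}
\lambda(s)=\lambda(t)=\varepsilon,\qquad
\lambda(t)=\lambda(s)(P,i),\qquad
\lambda(s)=\lambda(t)(P^-,i)
\end{equation}
for some $i$. The formula $\psi_\lambda(\x,\y)$ is the conjunction of:
\begin{enumerate}
\item[(a)] $\open^w_{R,i}(y)$, for each $y\in\y$ and each prefix $w(R,i)$ of
  $\lambda(y)$;
\item[(b)] $\dem^{\lambda(t)}_A(t)$, for each concept atom $A(t)$ of $q$;
\item[(c)] for each role atom $P(s,t)$ of $q$, the atom itself in the first case
  of~\eqref{eq:pattern}, and the equality $s=t$ in the other two.
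\end{enumerate}
\end{definition}

There are at most $(N+1)^m$ patterns, where $m=|\y|$, and they can be listed
using~\eqref{eq:rooted}. Indeed, once $\lambda(t_j)$ is fixed, the word
$\lambda(y_j)$ is either one of the $N$ words $\lambda(t_j)(R_j,i)$, or
$\lambda(t_j)$ with its last slot removed (nothing is removed from
$\varepsilon$).

\begin{example}
The KB of the introduction has the axioms
$\mathsf{Committee}\sqsubseteq\GEQ{3}{\mem}$ and
$\GEQ{1}{\mem^-}\sqsubseteq\GEQ{2}{\aff}$. The query $q(x)$ has the atoms
$\mem(x,y_1)$ and $\aff(y_1,y_2)$. The patterns that contribute for
$x\mapsto\mathsf{c}$ are:
\[
\begin{array}{llll}
\lambda(y_1) & \lambda(y_2) & \text{assignment to }(y_1,y_2) & \text{total}\\
\hline
\varepsilon & \varepsilon & (\mathsf{ann},\mathsf{u}) & 1\\
\varepsilon & (\aff,2) & (\mathsf{ann},\mathsf{ann}) & 1\\
(\mem,i),\ i\in\{2,3\} & (\mem,i)(\aff,j),\ j\in\{1,2\}
  & (\mathsf{c},\mathsf{c}) & 4
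\end{array}
\]
For the second row, $\psi_\lambda$ is
$\open^\varepsilon_{\aff,2}(y_2)\wedge\mem(x,y_1)\wedge y_1=y_2$. A variable with
a nonempty word thus ranges over the individual at which its path starts.
\end{example}

\begin{lemma}\label{lem:bijection}
The matches of $q$ in $\can$ that extend $\omega\colon\x\to\NI$ are in bijection
with the pairs $(\lambda,\sigma)$ such that $\lambda$ is a pattern,
$\sigma\colon\x\cup\y\to\NI$ extends $\omega$, and $\sigma$ satisfies
$\psi_\lambda$ in $\A$.
\end{lemma}

\begin{proof}
Let $\rho$ be any map from the terms of $q$ to paths that fixes constants and
extends $\omega$. It factors uniquely as $\rho(t)=\sigma(t)\lambda(t)$, with
$\sigma(t)$ an individual and $\lambda(t)$ a word. Here $\sigma$ fixes constants
and extends $\omega$, and $\lambda$ sends roots to $\varepsilon$. Every such pair
arises from one $\rho$. We show that $\rho$ is a match iff $\lambda$ is a pattern
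and $\sigma$ satisfies $\psi_\lambda$.

By~\eqref{eq:formulas}, all values of $\rho$ are elements of $\can$ iff (a)
holds. Assume that they are. By~\eqref{eq:formulas} again, $\rho$ preserves the
concept atoms iff (b) holds. For elements $e$ and $f$, the atom $P(e,f)$ is in
$\can$ iff
\[
P(e,f)\in\A,\qquad\text{or}\qquad f=e(P,i),\qquad\text{or}\qquad e=f(P^-,i)
\]
for some $i$. With $e=\rho(s)$ and $f=\rho(t)$, these are the three cases
of~\eqref{eq:pattern}, each together with its condition (c) on $\sigma$. So
$\rho$ preserves the role atoms iff $\lambda$ is a pattern and (c) holds.
\end{proof}

\begin{proposition}\label{prop:rewriting}
From a \dlN TBox $\T$ and a rooted CQ $q$ one can compute a finite set $\Q$ of
\FOC queries such that, for every ABox $\A$ with $\tup{\T,\A}$ satisfiable,
\[
\ans(\Q,\A)=\certAns(q,\tup{\T,\A}).
\]
The set $\Q$ has at most $(N+1)^m$ queries, where $N\ge1$ bounds the numbers in
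$\T$ and $m$ is the number of non-distinguished variables of $q$. No query uses
negation, and every multiplicative factor is $1$.
\end{proposition}

\begin{proof}
For each pattern $\lambda$, distribute conjunction over disjunction in
$\psi_\lambda$, dropping true conjuncts and false disjuncts. Each remaining
disjunct is a conjunction of atoms, equalities and expressions
$\exists^{=j}_zR(y,z)$, so it is the body of a rule. Let $\Pi_\lambda$ be the set
of these rules. Let $\Q$ consist of the queries
$\tup{Q_\lambda(\x,\cnt(\y)\cdot1),\Pi_\lambda}$, one for each $\lambda$ with
$\Pi_\lambda\neq\emptyset$.

The rules are safe. A variable with a nonempty word occurs in a positive atom
by~(a). By (b) and (c), every other variable of $q$ occurs in a positive atom or
is equated to a variable with a nonempty word. So a satisfying assignment uses
only individuals that occur in $\A$.

The value of $Q_\lambda$ at $\omega$ is the number of $\sigma$ that extend
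$\omega$ and satisfy $\psi_\lambda$. By Lemma~\ref{lem:bijection}, these finite
values sum to $\#(q,\omega,\can)$. By Proposition~\ref{prop:universal}, this is
the minimum over all models.
\end{proof}

\begin{proposition}\label{prop:logspace}
For satisfiable \dlN KBs and rooted CQs, \textsc{Count} is in \LOGSPACE in data
complexity.
\end{proposition}

\begin{proof}
With $\T$ and $q$ fixed, the $\psi_\lambda$ are finitely many fixed first-order
formulas with equality, and each can be tested in logarithmic space. Run through
the patterns and the assignments of $\y$ to individuals of $\A$, and count the
pairs that satisfy $\psi_\lambda$ together with $\omega$. This takes $m$ pointers
into the input and a counter bounded by $(N+1)^m(2|\A|+1)^m$. Accept iff the
counter equals $k$ and $k\ge1$.
\end{proof}

\section{Conclusion and Perspectives}

For satisfiable \dlN KBs and rooted CQs, rewritability into \FOC follows from one
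construction, the canonical model with numbered slots. Local injectivity shows
that this model has the fewest matches, and unique factorization of paths counts
them. Rootedness is used twice, to keep matches distinct and to bound the number
of patterns. Connectedness is never used. The absence of role inclusions is what
lets each anonymous edge carry a single role, so that slots for different roles
can be filled independently.

Our aim has been a short proof. Like the rewriting of \citet{CCLR20a}, ours can
be exponential in the length of the numbers in the TBox when they are written in
binary. Where that matters, the rewriting with arithmetic of \citet{CCLR20b} is
the better tool.

\end{document}
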